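# Effective-Dimension Generalization Bounds for Noisy Quantum Models and the Precision They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of large eigenvalues of the Fisher information matrix is widely used in place of the parameter count to judge whether a quantum model will generalize. We determine when this is valid at finite sample size. Consider a circuit with arbitrary parameter-independent noise and $d$ parameters, each used in at most $M$ gates, and put $T=Md$. Suppose that, at a single random parameter value, the Fisher matrix on $N$ training inputs has $r$ eigenvalues above $e^{-O(T\log T)}$. We prove that the generalization gap is then $O(\sqrt{r\log(2Mr)/N})$ at every parameter value, with no further dependence on $d$. The threshold is optimal up to the logarithm in the exponent. At every depolarizing rate we construct two models whose Fisher matrices agree everywhere to within $e^{-\Omega(T)}$, although one ignores its input and the other memorizes $\Omega(d)$ arbitrary labels. For unitary circuits with unshared parameters and fixed $r$, an inverse polynomial threshold suffices.

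## 1 Introduction

Quantum machine learning (QML) models are trained on finitely many examples and used on new ones. The standard guarantee for this step counts parameters: up to logarithms, a circuit with $d$ trainable angles has generalization gap at most $\sqrt{d/N}$ [2]. This count ignores the data, the symmetries of the circuit and the noise of the device, and it says nothing when $d$ exceeds $N$. Some circuits can also fit random labels [3]. A useful complexity measure should tell these apart from circuits whose parameters are mostly redundant.

The leading candidate is an effective dimension read from the Fisher information matrix. Abbas et al. [4] introduced such a measure to QML and proved a bound whose constant depends on $d$; see [5] for a variant. Larocca et al. [6] tied the rank of the quantum Fisher information matrix (QFIM) to overparameterization. Haug and Kim [7] gave counting arguments and numerical evidence that the rank of a data-dependent QFIM governs generalization. Under noise the exact rank is fragile, since noise can create small nonzero eigenvalues and suppress large ones [8]. Khanal and Rivas [1], whose paper is our starting point, therefore count the eigenvalues above a threshold $\alpha$. They state a bound for noisy models with a nondegenerate QFIM and substitute this count for $d$, keeping a constant that involves all $d$ parameters. Related counts have since been used to explain regularization by noise [9, 10]. Recent PAC-Bayesian bounds use parameter norms [11], or apply to a randomized predictor and add a distance term to a Fisher log-determinant [12]. These works leave open whether the Fisher spectrum alone can replace the parameter count, and how small an eigenvalue must be before it may be ignored.

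This work answers both questions. The eigenvalue count does replace $d$, for every architecture and every parameter-independent noise process, once the threshold is as small as $e^{-O(T\log T)}$. Here $T$ bounds the number of trainable gates. It is enough to count at one random point, which may lie near the trained parameters. At thresholds above $e^{-cT}$ the count can be at most one everywhere while the capacity is of order $d$. The same example defeats every other Fisher-based measure that is insensitive to exponentially small perturbations. We also show that no such example exists among unitary circuits with unshared parameters.

The main tool is a covering theorem for polynomial maps whose Jacobian is close to low rank. Yomdin's quantitative Sard theorem [13, 14] concerns such maps, and Zhang and Kileel [15] bound covering numbers of polynomial images. These estimates contain a factor exponential in the number of variables, which brings back $\sqrt{d/N}$. When the rank is exactly low, classical dimension counting can avoid that factor; see [16] for an argument of this type. The difficulty is to make the count stable. We do so by combining the maximal-volume principle [17], the method of multiplicities [18] and a Remez-type inequality [19].

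Section 2 fixes the setting. Sections 3 and 4 define the Fisher matrices and the effective dimension. Section 5 states the results, and Section 6 constructs the example. Sections 7 and 8 discuss and summarize them. The appendices prove the upper bounds.

## 2 Preliminary Definitions

Throughout, $C$ denotes a universal constant whose value may change between occurrences. Unmarked norms are Euclidean or operator norms.

### 2.1 Supervised Learning

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$. A model is a family of functions $f_\theta:\mathcal X\to[-1,1]$ indexed by $\theta\in\Theta$. For a loss $l:\mathcal Y\times[-1,1]\to[0,1]$, the expected and empirical risks are
$$R(\theta)=\mathbb E\,l(y,f_\theta(x)),\qquad \hat R_N(\theta)=\frac1N\sum_{i=1}^N l(y_i,f_\theta(x_i)).$$
The empirical Rademacher complexity is $\hat{\mathcal R}_N=\mathbb E_\xi\sup_\theta\frac1N\sum_i\xi_if_\theta(x_i)$, where the $\xi_i$ are independent uniform signs. If $l$ is $L$-Lipschitz in its second argument, then with probability at least $1-\delta$,
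$$R(\theta)\le\hat R_N(\theta)+2L\hat{\mathcal R}_N+3\sqrt{\frac{\log(2/\delta)}{2N}}\qquad\text{for all }\theta \tag{1}$$
(see [20]).

Define the prediction map
$$\Psi(\theta)=N^{-1/2}\bigl(f_\theta(x_1),\dots,f_\theta(x_N)\bigr),$$
which takes values in the unit ball of $\mathbb R^N$. Let $\mathcal N(Y,\epsilon)$ be the least number of closed $\epsilon$-balls centered in $Y$ that cover $Y$. Dudley's inequality [21] states that
$$\hat{\mathcal R}_N\le\frac C{\sqrt N}\int_0^\infty\sqrt{\log\mathcal N(\Psi(\Theta),\epsilon)}\,d\epsilon. \tag{2}$$

### 2.2 Quantum Machine Learning

The parameter space is $\Theta=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $\mu$. A *noisy quantum model* prepares a state $\rho_\theta(x)$ by alternating two kinds of operations.

- **Trainable gates** have the form $\exp(-i\theta_jB/2)$, with $B$ Hermitian and $B^2=I$. Each $\theta_j$ appears in at most $M$ gates. We write $T=Md$.
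- **Fixed operations** are arbitrary channels that may depend on $x$ but not on $\theta$. They include state preparation, data re-uploading, measurement, feedforward and noise. The noise may be correlated, non-unital or mediated by an environment with memory.

The prediction is $f_\theta(x)=\operatorname{Tr}[O\rho_\theta(x)]$ for an observable with $\|O\|\le1$.

We say that a function on $\Theta$ has *degree $a$* if it is a trigonometric polynomial of degree at most $a$ in each variable separately. Conjugation by a trainable gate is affine in $(\cos\theta_j,\sin\theta_j)$. Hence $\rho_\theta(x)$ and $\Psi$ have degree $M$.

Bernstein's inequality states that a function $g$ of degree $a$ satisfies $\sup\|\partial_jg\|\le a\sup\|g\|$. The vector-valued case follows from the scalar case by taking inner products.

## 3 Fisher Information

Suppose the prediction is computed from a measurement, so that $f_\theta(x)=\sum_zo_z\,p_\theta(z|x)$ with $|o_z|\le1$. The classical Fisher matrix at $x$ is $\sum_z\nabla p_\theta\nabla p_\theta^{\top}/p_\theta$. Outcomes of probability zero have zero gradient and are omitted.

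The QFIM at $x$ is the quadratic form $v\mapsto\operatorname{Tr}[\rho\Lambda_v^2]$, where $\rho=\rho_\theta(x)$ and the Hermitian operator $\Lambda_v$ solves $\partial_v\rho=(\Lambda_v\rho+\rho\Lambda_v)/2$ [22]. For pure states its entries are $2\operatorname{Tr}[\partial_j\rho\,\partial_k\rho]$.

We write $\mathcal F(\theta;x)$ for either matrix and set
$$\mathcal F(\theta)=\frac1N\sum_{i=1}^N\mathcal F(\theta;x_i),\qquad G(\theta)=\frac1N\sum_{i=1}^N\nabla f_\theta(x_i)\nabla f_\theta(x_i)^{\top}.$$
Thus $G$ is the Gram matrix of the partial derivatives of $\Psi$. Applying the Cauchy–Schwarz inequality to $\partial_vf=\sum_zo_z\partial_vp_\theta$, or to $\partial_vf=\operatorname{Re}\operatorname{Tr}[\rho\Lambda_vO]$, gives
$$G(\theta)\preceq\mathcal F(\theta). \tag{3}$$
Theorem 5.1 and Corollary 5.2 use only this property of $\mathcal F$. They therefore also hold with $G$ in its place.

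## 4 Effective Dimension

Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of a positive semidefinite matrix. Following the threshold definition in [1], we put
$$d_{\rm eff}(\theta,\alpha)=\#\{j:\lambda_j(\mathcal F(\theta))>\alpha\}.$$
This number depends on the training inputs and on the noise, and it is at most the rank of $\mathcal F(\theta)$.

The effective dimension describes the set $\Psi(\Theta)$ locally. If it is at most $r$ everywhere, the set is thin in all but $r$ directions near each of its points. Generalization depends on the size of the whole set. A star with $2^m$ long arms is one-dimensional, yet its tips can encode $m$ arbitrary labels. The question is how thin the arms must be before the degree of $\Psi$ rules out such a shape.

## 5 Generalization bound

Our main result is proved in Appendices A and B.

**Theorem 5.1 (Generalization from the effective dimension).** *There are universal constants $C_1,C_2$ with the following property. Consider any noisy quantum model, and let $\delta\in(0,1/2)$ and $\tau\in(0,1]$. Assume the following.*

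- ***Loss function:*** *$l$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument.*
- ***Evaluation point:*** *$\theta^0=\hat\theta+u$, where $\hat\theta$ may depend arbitrarily on $D$, and $u$ is drawn independently and uniformly from $[-\pi\tau,\pi\tau]^d$.*

*Define*
$$\alpha_\star=\Bigl(\frac{\tau\delta}{5T}\Bigr)^{C_1T},\qquad r=\max\{1,\;d_{\rm eff}(\theta^0,\alpha_\star)\}.$$
*Then, with probability at least $1-2\delta$ over $D$ and $u$, every $\theta\in\Theta$ satisfies*
$$R(\theta)\le\hat R_N(\theta)+C_2L\sqrt{\frac{r\log(2Mr)}N}+3\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{4}$$

The number of parameters enters only through the threshold. No lower bound on $\det\mathcal F$ and no regularity of $\mathcal F$ are assumed. Taking $\tau=1$ evaluates the Fisher matrix at a uniformly random initialization. Taking $\tau$ small evaluates it next to the trained parameters. In both cases the conclusion covers all of $\Theta$.

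There is also a version without a random point, in the local form sought in [1].

**Corollary 5.2 (Local effective dimension and exact rank).** *Under the same assumption on the loss, the following holds with probability at least $1-\delta$. For every $\tau\in(0,1]$ and every cube $\Theta_{\rm loc}$ of side $2\pi\tau$, inequality (4) holds on all of $\Theta$ with*
$$r=\max\Bigl\{1,\ \max_{\theta\in\Theta_{\rm loc}}d_{\rm eff}\bigl(\theta,(\tau/5T)^{C_1T}\bigr)\Bigr\}.$$
*In particular, it holds with $r=\max\{1,\max_\theta\operatorname{rank}\mathcal F(\theta)\}$.*

*Proof.* The cube has measure $\tau^d$. Apply Lemma B.2 with $\omega=\tau$, and then (1). ∎

The threshold is much smaller than those used in practice. The next theorem shows that this cannot be avoided.

**Theorem 5.3 (Exponential precision is necessary).** *Let $p\in(0,1)$ and $c=(1-p)^4/1024$. For all $M\ge1$ and all $d\ge d_0(p)$ there are two models $f,f'$ on an input set of size $m\ge cd$, with depolarizing noise of rate $p$ after every state preparation and gate, that have the following properties.*

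1. *For both the classical and the quantum Fisher matrices,*
$$\|\mathcal F(\theta;x)-\mathcal F'(\theta;x)\|\le e^{-cT}\qquad\text{for all }\theta,x.$$
*Both models have $d_{\rm eff}(\theta,e^{-cT})\le1$ for every $\theta$ and every training set.*
2. *The prediction $f'_\theta(x)$ does not depend on $x$. For the loss $l(y,f)=(1-yf)/2$ with $y=\pm1$, and for every $P$,*
$$\mathbb E\sup_\theta\bigl(R'(\theta)-\hat R'_N(\theta)\bigr)\le\frac1{4\sqrt N}.$$
3. *For every $s\in\{\pm1\}^m$ there is a $\theta$ with $s_xf_\theta(x)\ge(1-p)/4$ for all $x$. For the same loss and a suitable $P$,*
$$\mathbb E\sup_\theta\bigl(R(\theta)-\hat R_N(\theta)\bigr)\ge\frac{1-p}{16}\min\Bigl\{1,\sqrt{\frac{cd}N}\Bigr\}\qquad\text{for every }N.$$

By part 3, the classifiers $\operatorname{sign}f_\theta$ have VC dimension at least $cd$. Every algorithm therefore needs $\Omega(d)$ examples to learn them [20].

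The construction discards information, and some such feature is needed. Call a model *coherent* if it starts from a pure state, all its fixed operations are unitary, and it uses each of $\theta_1,\dots,\theta_d$ once, in this order. The following theorem is proved in Appendix C.

**Theorem 5.4 (Coherent circuits).** *There are numbers $C(r)\le(2r)^{Cr}$ with the following property. Consider a coherent model, let $\mathcal F$ be its QFIM, and let the loss be as in Theorem 5.1. With probability at least $1-\delta$, inequality (4) holds on all of $\Theta$ for every $r\ge1$ such that*
$$d_{\rm eff}\bigl(\theta,(2d)^{-C(r)}\bigr)\le r\qquad\text{for all }\theta.$$

Table 1 collects the three regimes.

| Models | Threshold $\alpha$ | Worst-case gap when $d_{\rm eff}(\cdot,\alpha)\le r$ |
|---|---|---|
| Noisy | $\alpha\le e^{-CT\log(5T)}$ | $O\bigl(\sqrt{r\log(2Mr)/N}\bigr)$ |
| Noisy | $\alpha\ge e^{-cT}$ | $\Omega\bigl(\min\{1,\sqrt{d/N}\}\bigr)$, already for $r=1$ |
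| Coherent | $\alpha\le(2d)^{-C(r)}$ | $O\bigl(\sqrt{r\log(2r)/N}\bigr)$ |

*Table 1. What the effective dimension certifies at each threshold.*

## 6 Tightness Analysis

We now prove Theorem 5.3 by building the star of Section 4, with one arm for each word of an error-correcting code.

### 6.1 Construction

Put
$$\beta=(1-p)^2,\qquad\kappa=\frac{1-p}2,\qquad m=\Bigl\lfloor\frac{\beta^2d}{256}\Bigr\rfloor,\qquad\zeta=e^{-\beta^2T/256}.$$
Then $2^m\le1/\zeta$. Choose $d_0(p)$ so that $m\ge cd$, $\zeta\le1/4$ and $5T\sqrt\zeta\le e^{-cT}$ whenever $T\ge d\ge d_0(p)$. The inputs are $x\in\{1,\dots,m\}$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. The greedy Gilbert–Varshamov argument therefore gives codewords $a^s\in\{\pm1\}^d$, indexed by $s\in\{\pm1\}^m$, at pairwise Hamming distance at least $d/4$.

The circuit uses one qubit and a classical record. The noise channel is $\rho\mapsto(1-p)\rho+pI/2$. For each $j\le d$ and $k\le M$, prepare $|0\rangle$, apply the noise, apply $R_y(\theta_j)$, apply the noise again, and measure $Z$. The outcomes $b_{jk}\in\{\pm1\}$ are independent, with means $\beta\cos\theta_j$. Say that $s$ *passes* if
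$$\frac1T\sum_{j,k}a^s_jb_{jk}\ge\frac78\beta.$$
Set $h_x(b)=s_x$ if exactly one index $s$ passes, and $h_x(b)=0$ otherwise. The function $h=|h_x|$ does not depend on $x$.

Finally, prepare the qubit in the state $\frac12(I+\frac12h_x(b)Z)$, apply the noise, and discard the record. The observable is $Z$. The second model is the same with $h$ in place of $h_x$. Thus
$$f_\theta(x)=\kappa\,\mathbb E_\theta h_x,\qquad f'_\theta=\kappa\,\mathbb E_\theta h,\qquad\rho_\theta(x)=\tfrac12\bigl(I+f_\theta(x)Z\bigr).$$

### 6.2 Result

*Proof of Theorem 5.3.* Fix $\theta$. Distinct codewords satisfy $\|a^s+a^{s'}\|_1\le3d/2$. Hence at most one index $s$ has $\frac1d\sum_ja_j^s\cos\theta_j>3/4$. Fix this $s$, or any $s$ if there is none. By Hoeffding's inequality, each other index passes with probability at most
$$\exp\bigl(-T(\beta/8)^2/2\bigr)=\zeta^2.$$
The probability that some other index passes is therefore at most $\zeta$.

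*Part 1.* The Fisher matrix of the record $b$ is diagonal, with entries $M\beta^2\sin^2\theta_j/(1-\beta^2\cos^2\theta_j)\le M$. By Cauchy–Schwarz, every fixed function $\phi$ of $b$ satisfies
$$\|\nabla\mathbb E_\theta\phi\|^2\le M\,\mathbb E_\theta\phi^2.$$
The function $\phi=\kappa(h_x-s_xh)$ is bounded by $1$ and vanishes unless an index other than $s$ passes. Also $|\kappa h_x|=\kappa h\le1/2$. At the point $\theta$ we obtain
$$|f-s_xf'|\le\zeta,\qquad\|\nabla f-s_x\nabla f'\|\le\sqrt{M\zeta},\qquad\|\nabla f\|,\|\nabla f'\|\le\tfrac12\sqrt M.$$

The output states are diagonal, so their classical and quantum Fisher matrices coincide. They equal $ww^\top$ and $w'w'^\top$, where
$$w=\frac{\nabla f}{\sqrt{1-f^2}},\qquad w'=\frac{\nabla f'}{\sqrt{1-f'^2}}.$$
On $[-\frac12,\frac12]$ the function $(1-t^2)^{-1/2}$ is even, $1$-Lipschitz and at most $6/5$. Hence $\|w-s_xw'\|\le2\sqrt{M\zeta}$ and $\|w\|,\|w'\|\le\sqrt M$. It follows that
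$$\|ww^\top-w'w'^\top\|\le4M\sqrt\zeta\le e^{-cT}.$$
The matrix $w'w'^\top$ has rank at most one and does not depend on $x$. Averaging over the training inputs and applying Weyl's inequality gives $\lambda_2(\mathcal F(\theta))\le e^{-cT}$.

*Part 2.* The gap of the second model is $\frac12f'_\theta\cdot(\frac1N\sum_iy_i-\mathbb Ey)$, and $|f'_\theta|\le1/2$. The expected absolute value of the bracket is at most $N^{-1/2}$.

*Part 3.* Given $s$, choose $\theta$ with $\cos\theta_j=a^s_j$. Then $s$ fails with probability at most $\zeta^2$, and each other index passes with probability at most $\zeta^2$. So $s$ is the only passing index with probability at least $1-\zeta$, and
$$s_xf_\theta(x)\ge\kappa(1-2\zeta)\ge\frac{1-p}4.$$

Let $x$ and $y$ be independent and uniform, so that $R\equiv1/2$. Put $S_x=\sum_{i:x_i=x}y_i$, and choose $s_x$ with $s_xS_x=|S_x|$. This gives
$$\sup_\theta(R-\hat R_N)\ge\frac{1-p}{8N}\sum_x|S_x|.$$
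With $t=N/m$ we have $\mathbb ES_x^2=t$ and $\mathbb ES_x^4\le t+3t^2$. Hölder's inequality yields
$$\mathbb E|S_x|\ge\frac{(\mathbb ES_x^2)^{3/2}}{(\mathbb ES_x^4)^{1/2}}\ge\frac12\min\{t,\sqrt t\}.$$
Summing over $x$ completes the proof. ∎

**Remark 6.1 (Noise can do the discarding).** Defer the measurements, and carry out the decoding and the output preparation by unitary gates with $n$ work qubits. Then apply the depolarizing channel $t$ times to each work qubit. As $t\to\infty$, the state of the entire register converges to $\rho_\theta(x)\otimes I/2^n$, uniformly in $\theta$ and together with its first derivatives. The limit has full rank, so the QFIM also converges uniformly. For some finite $t$, part 1 therefore holds for the QFIM of the entire register, with $5M\sqrt\zeta$ in place of $4M\sqrt\zeta$. When $M=1$, this circuit differs from a coherent one only by single-qubit depolarizing channels.

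**Remark 6.2 (Dependence on $r$).** The coherent model $f_\theta(x)=\cos\theta_x$ on $r$ inputs has $r$ parameters and realizes every sign pattern. The computation in part 3 gives it an expected gap of order $\min\{1,\sqrt{r/N}\}$. The complexity term in (4) is thus optimal up to its logarithm.

## 7 Discussion

Theorems 5.1 and 5.3 determine how accurately a Fisher matrix must be known to certify generalization. For fixed $\tau$ and $\delta$, it is enough to know one matrix to $O(T\log T)$ bits per entry. This is a polynomial cost whenever the matrix can be computed in extended precision, as for deep circuits on few qubits. The same bound applies when a symmetry gives the rank exactly. On the other hand, knowing the matrix at every parameter value and every input to a small constant times $T$ bits is not enough. Reaching even that accuracy by averaging measurement outcomes takes exponentially many shots.

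The obstruction is not specific to eigenvalue counts. The soft count of [10] and the log-determinant of [12] take almost the same values on the two models unless their scale parameters are exponentially extreme. Normalizing the QFIM by its trace does not help. Appending to both models one qubit with its own noisy rotation adds an eigenvalue $\beta^2$, after which the normalized matrices are exponentially close as well. Correlations between such measures and test error must therefore rest on further properties of the circuit or the optimizer. Theorem 5.4 identifies coherence as one such property.

The results have limits. A factor $\log T$ separates the two exponents, and our constants are very large. The exponent $C(r)$ grows quickly, and we do not know whether coherent circuits admit a polynomial threshold uniformly in $r$. The example uses an unrestricted classical decoder. It concerns capacity and empirical risk minimization, and it does not show that gradient descent finds the memorizing parameters.

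## 8 Conclusions

The Fisher effective dimension bounds the generalization gap of every noisy quantum model considered here, with no residual parameter count, provided that eigenvalues are counted down to $e^{-O(T\log T)}$. It gives no such guarantee at thresholds above $e^{-cT}$. For coherent circuits of bounded effective dimension, an inverse polynomial threshold is enough. Closing the logarithmic gap and finding noisy architectures that share this last property are natural next problems.

## Appendix A

In this appendix $\mathcal H$ is a finite-dimensional real inner product space, and $\Psi:\Theta\to\mathcal H$ is any map of degree $M$ with $\|\Psi\|\le1$. Let $G(\theta)$ be the Gram matrix of its partial derivatives. Put $\sigma_j(\theta)=\sqrt{\lambda_j(G(\theta))}$, with $\sigma_j=0$ for $j>d$.

### A.1 Parameter Space Geometry

The first lemma is a Remez inequality of a standard kind (compare [19]). We prove the form we need.

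**Lemma A.1.** *If a scalar function $g$ has degree $a\ge1$ and $\mu(E)>0$, then*
$$\sup_\Theta|g|\le\bigl(2^d/\mu(E)\bigr)^{4a}\sup_E|g|.$$

*Proof.* First let $d=1$ and $g\not\equiv0$. Then $|g(t)|=|c_0|\prod_l|e^{it}-z_l|$, with at most $2a$ factors. Each factor lies between $(1+|z_l|)\,|\sin((t-t_l)/2)|$ and $1+|z_l|$, where $t_l=\arg z_l$. Adding sine factors if necessary, we get
$$|g(t)|\ge\sup|g|\prod_{l=1}^{2a}|\sin((t-t_l)/2)|.$$
Since $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$, the mean of $|\sin(t/2)|^{-1/2}$ is at most $2$. The arithmetic–geometric mean inequality gives
$$\int|g|^{-1/(4a)}d\mu\le2\,|g(t^*)|^{-1/(4a)}\qquad\text{for every }t^*.$$
With the value $+\infty$ allowed, this also holds for $g\equiv0$.

For general $d$, let $\theta^*$ maximize $|g|$. Integrate one variable at a time, replacing $\theta_j$ by $\theta_j^*$ at the cost of a factor $2$. This gives $\int|g|^{-1/(4a)}d\mu\le2^d|g(\theta^*)|^{-1/(4a)}$. The left side is at least $\mu(E)(\sup_E|g|)^{-1/(4a)}$. ∎

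A *slice* of $\Theta$ is obtained by fixing some coordinates and leaving the others free.

**Lemma A.2 (Reduction to a slice).** *Let $1\le r\le d$ and $\eta>0$, and assume that $\sigma_{r+1}\le\eta$ on $\Theta$. There are a slice $\Sigma$ with at most $r$ free coordinates and a cube $E\subseteq\Theta$ such that:*

1. *every point of $\Psi(E)$ is within distance $\eta$ of $\Psi(\Sigma)$;*
2. *every polynomial $Q$ on $\mathcal H$ of total degree at most $K$, where $K\ge1$, satisfies*
$$\sup_\Theta|Q\circ\Psi|\le(5T)^{12TK}\sup_E|Q\circ\Psi|.$$

*Proof.* We may assume that $\Psi$ is not constant. For $I\subseteq\{1,\dots,d\}$ let $V_I(\theta)$ be the Gram determinant of $(\partial_i\Psi)_{i\in I}$. Let $s\ge1$ be the largest integer at most $r$ for which some $V_I$ with $|I|=s$ is not identically zero. Then $\sigma_{s+1}\le\eta$ everywhere, because $\sigma_{s+1}=0$ if $s<r$.

Choose $I$ of size $s$ and $\theta^*$ that jointly maximize $V_I(\theta^*)$, and call the maximum $V^*$. Let $\Sigma$ be the slice through $\theta^*$ with free coordinates $I$. The function $V_I$ has degree $2Ms$. By Bernstein's inequality, $V_I\ge V^*/2$ on
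$$U=\{\theta:\|\theta-\theta^*\|_1<1/(4Ms)\}.$$

For $\theta\in U$ and $j\notin I$, decompose
$$\partial_j\Psi=\sum_{i\in I}c_{ij}\,\partial_i\Psi+w_j,\qquad w_j\perp\operatorname{span}\{\partial_i\Psi:i\in I\}.$$
The coefficients are smooth on $U$. Replacing the vector $\partial_i\Psi$ by $\partial_j\Psi$ gives
$$V^*\ge V_{(I\setminus\{i\})\cup\{j\}}\ge c_{ij}^2V_I,$$
so $|c_{ij}|\le\sqrt2$.

Since $\sigma_{s+1}\le\eta$, some combination of the $s+1$ vectors indexed by $I\cup\{j\}$ has a unit coefficient vector and norm at most $\eta$. One of these vectors is therefore within $\eta\sqrt{s+1}$ of the span of the other $s$. Hence
$$\|w_j\|^2V_I=V_{I\cup\{j\}}\le(s+1)\eta^2V^*,$$
so $\|w_j\|\le\eta\sqrt{2(s+1)}$.

Put $h=1/(16Ms^2)$ and $E=\{\theta:\|\theta-\theta^*\|_\infty\le h/d\}$. For $\theta\in E$, solve
$$\gamma(0)=\theta,\qquad\dot\gamma_j=\theta_j^*-\theta_j\quad(j\notin I),\qquad\dot\gamma_i=-\sum_{j\notin I}c_{ij}(\gamma)\dot\gamma_j\quad(i\in I).$$
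Inside $U$ the $\ell_1$ speed is at most $(1+\sqrt2s)h$. Since $(2+\sqrt2s)h<1/(4Ms)$, the solution stays in a compact subset of $U$ up to time $1$. We have $\gamma(1)\in\Sigma$, and the derivative of $\Psi(\gamma)$ is $\sum_{j\notin I}\dot\gamma_jw_j$. Therefore
$$\|\Psi(\gamma(1))-\Psi(\theta)\|\le h\eta\sqrt{2(s+1)}\le\eta,$$
which proves part 1.

Finally, $2^d/\mu(E)=(2\pi d/h)^d\le(32\pi Md^3)^d\le(5T)^{3d}$. The function $Q\circ\Psi$ has degree $KM$, so Lemma A.1 gives part 2. ∎

### A.2 Covering Numbers of the Model Class

An *$\epsilon$-cluster* is a finite set whose pairwise distances lie in $[\epsilon/2,2\epsilon]$. Given $r$, define
$$\ell=\lceil\log_2(2Mr)\rceil,\qquad k=2r\ell,\qquad K=2^{14}k,\qquad n=2^{32k}. \tag{5}$$
We have $2KM+1\le2^{15+\ell}\ell+1\le2^{17\ell}$, and hence
$$(2KM+1)^r\le2^{9k}. \tag{6}$$

We use the Johnson–Lindenstrauss lemma in the form due to Achlioptas [23]. For any $n$ points in $\mathbb R^b$ and any integer $q\ge72\log n$, some $q\times b$ matrix with entries $\pm q^{-1/2}$ multiplies all their squared pairwise distances by factors in $[1/2,3/2]$. Such a matrix has norm at most $\sqrt b$.

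**Proposition A.3 (Clusters are small).** *Let $1\le r\le d$ and $0<\epsilon\le1$. Assume that*
$$\sigma_{r+1}(\theta)\le\eta:=\bigl(\epsilon\,(5T)^{-77T}\bigr)^{2^{14}}\qquad\text{for all }\theta.$$
*Then $\Psi(\Theta)$ contains no $\epsilon$-cluster of size $n$.*

*Proof.* Suppose that $y_1,\dots,y_n\in\Psi(\Theta)$ form such a cluster. Take $\Sigma$ and $E$ from Lemma A.2. We construct a polynomial that vanishes to high order on $\Psi(\Sigma)$ and is large at one of the $y_a$.

*Peak polynomials.* Put $q=1600k$, so that $q\ge72\log n$. Project orthogonally onto the span of the $y_a$, apply the Johnson–Lindenstrauss matrix, and divide by $4\epsilon$. This gives a linear map $A:\mathcal H\to\mathbb R^q$ with
$$\|A\|\le\frac{\sqrt n}{4\epsilon},\qquad\frac1{128}\le\|Ay_a-Ay_b\|^2\le\frac38\quad(a\ne b).$$
Define $Q_a(z)=(1-\|z-Ay_a\|^2)^{K/2}$ on $\mathbb R^q$. Then $Q_a(Ay_a)=1$, and for $b\ne a$,
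$$0\le Q_a(Ay_b)\le e^{-64k}\le\frac1{2n}.$$

*Vanishing with multiplicity.* We seek $Q=\sum_ac_aQ_a$ whose partial derivatives of all orders less than $k$ vanish on $A\Psi(\Sigma)$. The number of these derivatives is at most
$$\binom{q+k}k\le(1601e)^k\le2^{13k}.$$
Each of them, composed with $A\Psi$ and restricted to $\Sigma$, has degree $KM$ in at most $r$ variables. By (6), its vanishing imposes at most $2^{9k}$ real linear conditions on $(c_a)$. The total is at most $2^{22k}<n$, so a nonzero solution exists. Normalize it so that $\max_a|c_a|=|c_b|=1$. Then
$$|Q(Ay_b)|\ge\tfrac12. \tag{7}$$

*Smallness on $E$.* Let $y\in\Psi(E)$, and write $y=y'+\eta u$ with $y'\in\Psi(\Sigma)$ and $\|u\|\le1$. The polynomial $g(t)=Q(Ay'+tAu)$ vanishes to order at least $k$ at $0$. For complex $|t|\le1$, the vector $A(y'-y_a)+tAu$ has Hermitian norm at most $3\|A\|$. Hence
$$|g(t)|\le n\Bigl(1+\frac{9n}{16\epsilon^2}\Bigr)^{K/2}\le\Bigl(\frac n\epsilon\Bigr)^K.$$
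The maximum principle applied to $g(t)/t^k$ gives $|Q(Ay)|=|g(\eta)|\le\eta^k(n/\epsilon)^K$.

*Smallness everywhere.* We have $\eta^k=(\epsilon(5T)^{-77T})^K$ and $n\le(4Mr)^{64r}\le(5T)^{64T}$. Part 2 of Lemma A.2, applied to $Q\circ A$, now yields
$$|Q(Ay_b)|\le\bigl((5T)^{12T}\,(5T)^{-77T}\,(5T)^{64T}\bigr)^K=(5T)^{-TK}<\tfrac12.$$
This contradicts (7). ∎

The order of vanishing $k$ is a fixed fraction of the degree $K$. This is why $\log(1/\eta)$ does not grow with $r$.

## Appendix B

### B.1 Bounding Empirical Rademacher Complexity

**Lemma B.1.** *Let $\Psi$ be as in Appendix A, and let $n\ge2$. Assume that $\Psi(\Theta)$ contains no $\epsilon$-cluster of size $n$ for any $\epsilon\in[1/T,1]$. Then*
$$\int_0^\infty\sqrt{\log\mathcal N(\Psi(\Theta),\epsilon)}\,d\epsilon\le C\sqrt{\log n}.$$

*Proof.* Let $\epsilon\in[1/T,1]$, and intersect $\Psi(\Theta)$ with a ball of radius $\epsilon$. A maximal $\epsilon/2$-separated subset of the intersection is an $\epsilon$-cluster. The intersection is therefore covered by fewer than $n$ balls of radius $\epsilon/2$ centered in $\Psi(\Theta)$. Starting from the unit ball and iterating gives
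$$\log\mathcal N(\Psi(\Theta),\epsilon)\le\log n\cdot\log_2(2/\epsilon)\qquad(1/T\le\epsilon\le1).$$

By Bernstein's inequality, $\|\Psi(\theta)-\Psi(\theta')\|\le T\|\theta-\theta'\|_\infty$. For $\epsilon<1/T$ we have $d\le T<1/\epsilon$, so a grid in $\Theta$ gives
$$\log\mathcal N(\Psi(\Theta),\epsilon)\le d\log(1+\pi T/\epsilon)\le\epsilon^{-1}\log(5/\epsilon^2).$$
The square root of the last expression is integrable on $(0,1)$. Finally, the covering number is at most $n$ for $\epsilon\ge1$ and equals $1$ for $\epsilon\ge2$. ∎

**Lemma B.2.** *Put $C_1=2^{23}+20$. Fix a noisy quantum model and a training set. Let $\omega\in(0,1]$, let $s\ge1$ be an integer, and set $\alpha=(\omega/5T)^{C_1T}$. If $d_{\rm eff}(\theta,\alpha)\le s$ on a set of measure at least $\omega^d$, then*
$$\hat{\mathcal R}_N\le C\sqrt{s\log(2Ms)/N}.$$

*Proof.* Let $\Psi$ be the prediction map and put $r'=\min\{2s,d\}$. We claim that
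$$\sigma_{r'+1}\le(5T)^{-2^{21}T}\qquad\text{on }\Theta. \tag{8}$$
This is trivial if $r'=d$.

Otherwise let $g(\theta)$ be the sum of the principal $2s\times2s$ minors of $G(\theta)$. It has degree $4Ms$, and it is the elementary symmetric function of order $2s$ of the eigenvalues of $G$. Bernstein's inequality gives $\lambda_1(G)\le M^2d\le T^2$. On the given set, (3) gives $\lambda_{s+1}(G)\le\alpha$, and therefore
$$g\le d^{2s}T^{2s}\alpha^s\le(T^4\alpha)^s.$$
Since $g\ge\lambda_{2s}(G)^{2s}$, Lemma A.1 shows that everywhere on $\Theta$,
$$\lambda_{2s}(G)\le(2/\omega)^{8T}\,T^2\sqrt\alpha\le(5T/\omega)^{10T}\sqrt\alpha\le(5T)^{-2^{22}T}.$$
This proves (8).

The right side of (8) equals $((5T)^{-128T})^{2^{14}}$. Proposition A.3 therefore applies with $r'$ for every $\epsilon\in[1/T,1]$, and its value of $n$ satisfies $\log n\le Cs\log(2Ms)$. Lemma B.1 and (2) finish the proof. ∎

### B.2 Generalization Bound

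*Proof of Theorem 5.1.* Condition on $D$ and $\hat\theta$. Put $\omega=\tau\delta$ and
$$E_j=\{\theta:d_{\rm eff}(\theta,\alpha_\star)\le j\}.$$
Let $s$ be the least positive integer with $\mu(E_s)\ge\omega^d$. It exists because $E_d=\Theta$. Lemma B.2 gives $\hat{\mathcal R}_N\le C\sqrt{s\log(2Ms)/N}$.

If $s=1$, then $r\ge s$. If $s\ge2$, then $r<s$ forces $\theta^0\in E_{s-1}$. The density of $\theta^0$ with respect to $\mu$ is at most $\tau^{-d}$, so this event has probability at most $\tau^{-d}\omega^d\le\delta$.

Thus $\hat{\mathcal R}_N\le C\sqrt{r\log(2Mr)/N}$ with probability at least $1-\delta$. A union bound with (1) gives (4). ∎

## Appendix C

### C.1 Coherent Circuits

The exponential threshold arose from applying Lemma A.1 in all $d$ variables. For a coherent circuit we need it only for subcircuits whose size depends on $r$. The other gates act isometrically, so the errors they cause only add up.

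*Proof of Theorem 5.4.* Here $M=1$ and $T=d$. Let $\mathcal H$ be the space of $N$-tuples of Hermitian matrices with the Hilbert–Schmidt inner product, and redefine
$$\Psi(\theta)=N^{-1/2}\bigl(\rho_\theta(x_1),\dots,\rho_\theta(x_N)\bigr).$$
This map has degree $1$, takes values in the unit sphere, and has Gram matrix $\mathcal F/2$. Pure states satisfy $\|\rho-\rho'\|_1=\sqrt2\|\rho-\rho'\|_2$, so the prediction vector is a $\sqrt2$-Lipschitz function of $\Psi$.

Take $K$ and $n$ from (5). By Lemma B.1, (2) and (1), it suffices to exclude $\epsilon$-clusters of size $n$ in $\Psi(\Theta)$ for $\epsilon\in[1/d,1]$. Put
$$J=(2K+1)^r,\qquad\Gamma=K(5J)^{12JK},\qquad\kappa=\frac1{4nd^{2K+1}},\qquad\eta=\frac{(\kappa/3)^J}{2\Gamma}.$$
By (6), $J<n$. There is a number $C(r)\le(2r)^{Cr}$ with $(2d)^{-C(r)}\le\eta^2$ for all $d$. With this choice, the hypothesis gives $\sigma_{r+1}\le\eta$ on $\Theta$.

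Conjugation by a unitary is an orthogonal map. Moving the fixed gates to the end and dropping the resulting fixed orthogonal map, we may write
$$\Psi(\theta)=U_d(\theta_d)\cdots U_1(\theta_1)v,$$
where each $U_j(t)$ is orthogonal and $U_j(0)=I$. Define
$$\Phi(y)=\bigl((1\oplus y)/\sqrt2\bigr)^{\otimes K},\qquad\tilde U_j(t)=(1\oplus U_j(t))^{\otimes K}.$$
The map $\Phi$ is $K$-Lipschitz on the unit ball. The vectors
$$\phi(\theta):=\Phi(\Psi(\theta))=\tilde U_d(\theta_d)\cdots\tilde U_1(\theta_1)\Phi(v)$$
have norm one. For $S\subseteq\{1,\dots,d\}$, let $\mathcal K_S$ be the convex hull of the vectors $\pm\phi(\theta)$ with $\theta_j=0$ for all $j\notin S$.

*Step 1: if $1\le|S|\le J$, then $\mathcal K_S$ lies within distance $\Gamma\eta$ of a subspace $Z_S$ of dimension at most $J$.*

Apply Lemma A.2 to the restriction of $\Psi$ to the coordinates in $S$, with $\min\{r,|S|\}$ in place of $r$. This is allowed because deleting columns of the Jacobian does not increase its singular values. Let $Z_S$ be the span of $\phi(\Sigma)$. On $\Sigma$ the map $\phi$ has degree $K$ in at most $r$ variables, so $\dim Z_S\le J$.

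For a unit vector $w\perp Z_S$, the polynomial $\langle w,\Phi(y)\rangle$ vanishes on $\Psi(\Sigma)$. Its absolute value on $\Psi(E)$ is therefore at most $K\eta$. Part 2 of the lemma gives $|\langle w,\phi(\theta)\rangle|\le\Gamma\eta$ for all $\theta$ supported on $S$, as required.

*Step 2: every $\phi(\theta)$ lies within distance $d\kappa$ of one subspace of dimension at most $J$.*

Start with $W=W_0=\operatorname{span}\Phi(v)$ and $S=\emptyset$. At stage $j=1,\dots,d$, repeat the following while possible. Choose a unit vector $w\in W_{j-1}$ and an angle $t$ such that $u=\tilde U_j(t)w$ is at distance more than $\kappa$ from the current $W$. Enlarge $W$ by $u$, and put $j$ in $S$. When no choice remains, set $W_j=W$.

We claim that, throughout this process,
$$\text{the unit ball of }W\text{ is contained in }(3/\kappa)^{\dim W-1}\mathcal K_S. \tag{9}$$
This holds at the start. Consider an enlargement at stage $j$, and let $b=(3/\kappa)^{\dim W-1}$ just before it. By (9) at the end of stage $j-1$, we have $w\in b\,\mathcal K_{S\setminus\{j\}}$. All indices in $S\setminus\{j\}$ are less than $j$, so $u\in b\,\mathcal K_{S\cup\{j\}}$. A unit vector of the enlarged space has the form $w'+au$ with $w'\in W$, $|a|\le1/\kappa$ and $\|w'\|\le1+1/\kappa$. It therefore lies in $(3b/\kappa)\mathcal K_{S\cup\{j\}}$, which proves (9).

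Suppose that $\dim W$ reaches $J+1$. At that moment $1\le|S|\le J$, and $W$ contains a unit vector orthogonal to $Z_S$. Step 1 and (9) then give $1\le(3/\kappa)^J\Gamma\eta=1/2$, which is false. Hence $\dim W_d\le J$.

By the stopping rule and the orthogonality of $\tilde U_j(t)$, every unit vector $z$ satisfies
$$\operatorname{dist}(\tilde U_j(t)z,W_j)\le\operatorname{dist}(z,W_{j-1})+\kappa.$$
Summing over the stages gives $\operatorname{dist}(\phi(\theta),W_d)\le d\kappa$.

*Step 3: there is no cluster.*

Suppose that $y_1,\dots,y_n\in\Psi(\Theta)$ form an $\epsilon$-cluster with $\epsilon\in[1/d,1]$. Define
$$w_a=\sqrt2\Bigl[\Bigl(1-\frac1{2\epsilon^2}\Bigr)\oplus\frac{y_a}{2\epsilon^2}\Bigr].$$
Then $\|w_a\|\le\epsilon^{-2}\le d^2$. Since the $y_a$ are unit vectors,
$$\langle w_a^{\otimes K},\Phi(y_b)\rangle=\Bigl(1-\frac{\|y_a-y_b\|^2}{4\epsilon^2}\Bigr)^K.$$
This equals $1$ for $a=b$. Otherwise it lies between $0$ and $(15/16)^K\le1/(2n)$.

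Since $n>J$, there are coefficients with $\max_a|c_a|=|c_b|=1$ such that $w=\sum_ac_aw_a^{\otimes K}$ is orthogonal to $W_d$. Step 2 now gives
$$\tfrac12\le|\langle w,\Phi(y_b)\rangle|\le nd^{2K}\cdot d\kappa=\tfrac14,$$
a contradiction. ∎
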